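# The Price of Universality for AMP in Coded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) can reach the constrained capacity of a large random matrix system (LRMS) when the code is matched to the load and the noise level. This paper determines how much rate is lost when one code must serve several loads. A codeword spans $L$ channel uses, each with an independent Gaussian matrix and the same input constraint, and AMP is modeled by its state evolution. We prove an upper bound that holds for all codes, and we construct codes that meet it in three settings. For Gaussian signaling, the best rate decodable on all systems with load at most $B\ge1$ and capacity at least $C$ is $B^{-1/L}(C+O(\log C))$ as $C\to\infty$. For two systems, the best rate is exactly $C-\Delta/L$, where $C$ is the smaller capacity and $\Delta$ is an area between two transfer curves. For a bounded interval of loads at fixed capacity, the loss is $\Theta(1/L)$. The last two results hold for Gaussian signaling, and for finite constellations under a unique-fixed-point condition.

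## I. Introduction

Suppose that a coded vector $\mathbf x$ is sent over an LRMS

$$\mathbf y=\mathbf A\mathbf x+\mathbf n. \tag{1}$$

The $M\times N$ matrix $\mathbf A$ has independent and identically distributed (IID) $\mathcal{CN}(0,1/M)$ entries and is known only to the receiver. The noise is white Gaussian with variance $\sigma^2$. The load $\beta=N/M$ is held fixed as $N\to\infty$.

Liu, Liang, Ma and Ping [1] studied AMP with an *a posteriori* probability (APP) decoder on this channel. They assumed that state evolution (SE) is valid and that the un-coded SE has one fixed point. They then showed that AMP attains the constrained capacity if the transfer function of the decoder follows a target curve. This matching principle has since been extended to other matrix ensembles [2], [3].

The target curve depends on $\beta$ and $\sigma^2$. In the simulations of [1], a code designed for the single-input single-output (SISO) channel loses up to 6 dB on an LRMS. Maximum-likelihood decoding has no such difficulty, since one random code serves any finite set of systems at the smallest of their capacities. We therefore distinguish two properties that AMP may have on a family of systems.

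- It is *individually optimal* if each system has its own code, which AMP decodes at rates approaching that system's capacity.
- It is *universally optimal* if it decodes one code on all the systems, at rates approaching the smallest capacity.

Multicast to receivers with different numbers of antennas calls for the second property. We ask how far the result of [1] can be improved in that direction. The answer depends on the number $L$ of channel uses that a codeword spans.

Several constructions approach universality as the number of blocks grows. They include diagonal layering [4], [5] and spatial coupling [6]–[9]. The closest to our work is the chaining of polar codes by Hassani and Urbanke [10], whose rate on two channels has the form $C-\Delta/L$. These results give the rates of particular constructions, and we know of no earlier bound showing that all codes must pay such a loss under AMP. For $L=1$ and Gaussian signaling, the question reduces to coding under minimum mean square error (MMSE) constraints, solved in [11]. Unequal numbers of antennas have also been treated with channel knowledge at the transmitter [12] and with integer-forcing receivers [13]. Both lie outside our model.

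We build on (i) the I-MMSE identity [14], (ii) the area property [15], [1], and (iii) the successive-decoding form of the LRMS capacity [16]. Within the SE model, the contributions are as follows.

- We extend the area property to decoding paths that switch from one system to another. This gives an upper bound for all codes (Theorem 1).
- For Gaussian signaling at high rate, we show that a code serving all loads up to $B\geq1$ can attain the fraction $B^{-1/L}$ of capacity and no more, for every $L$ (Theorem 3).
- For systems that are regular in the sense of Section II-B, we find the exact rate for two systems (Theorem 2). We also construct a code whose loss on a whole bounded interval of loads has the optimal order $1/L$ (Theorem 4). Standard diagonal layering loses order $L^{-1/2}$.

As in [1], the validity of SE for coded inputs is assumed, and the complexity of the APP decoder is unrestricted.

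## II. Preliminaries

### A. SISO-AWGN Channel

Rates are in nats. The signal distribution $P_X$ is either $\mathcal{CN}(0,1)$ or a zero-mean, unit-power distribution on a finite constellation $\mathcal S$. For $x\sim P_X$ and $z\sim\mathcal{CN}(0,1)$, let

$$\omega_{\mathcal S}(\rho)=\mathrm{mmse}(x\mid\sqrt\rho\,x+z).$$

This function is positive, decreasing and smooth on $(0,\infty)$. It is at most $1/(1+\rho)$, with equality for Gaussian signaling [17].

The I-MMSE identity [14] states that $\frac{d}{d\rho}I(\mathbf x;\sqrt\rho\,\mathbf x+\mathbf z)=\mathrm{mmse}(\mathbf x\mid\sqrt\rho\,\mathbf x+\mathbf z)$ for every random vector $\mathbf x$ of finite power. In particular, the SISO capacity is $C_{\rm SISO}(\rho)=\int_0^\rho\omega_{\mathcal S}$.

### B. Target Curve and LRMS Capacity

A *system* is a pair $k=(\beta_k,\sigma_k^2)$ with $\beta_k\ge0$ and $\sigma_k^2>0$. Load zero represents the SISO channel. Put $snr_k=\sigma_k^{-2}$ and

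$$\phi_k(v)=(\sigma_k^2+\beta_kv)^{-1}.$$

The target curve of [1] is $\omega_k^*=\min\{\omega_{\mathcal S},\phi_k^{-1}\}$ on $(0,snr_k)$, and zero from $snr_k$ on. For $\beta_k=0$ we read $\phi_k^{-1}=\infty$. Equivalently, for $v\ge0$,

$$v<\omega_k^*(\rho)\iff v<\omega_{\mathcal S}(\rho)\ \text{ and }\ \rho<\phi_k(v). \tag{2}$$

We write $C_k=\int_0^\infty\omega_k^*(\rho)\,d\rho$.

**Definition 1.** System $k$ is *regular* if, for every $b\in[0,\beta_k]$, the function $\sigma_k^2+b\,\omega_{\mathcal S}(\rho)-1/\rho$ has exactly one zero in $\rho>0$, and that zero is simple.

This is the fixed-point assumption of [1], made non-degenerate and imposed also at smaller loads. For a regular system, $C_k$ is the constrained capacity, by [1, Proposition 1] and [18], [19].

Every system is regular for Gaussian signaling, because $\sigma^2\rho+b\rho/(1+\rho)$ has positive derivative. For a finite constellation, differentiation shows that a system is regular whenever

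$$\beta_k<\beta_{\mathcal S}\equiv\Big(\sup_\rho\rho^2|\omega_{\mathcal S}'(\rho)|\Big)^{-1}.$$

Numerically, $\beta_{\mathcal S}\approx1.475$ for QPSK [20].

For a regular system and $\tau\in[0,1]$, let $\rho_k(\tau)$ solve $\rho=\phi_k((1-\tau)\omega_{\mathcal S}(\rho))$, and put

$$f_k(\tau)=C_{\rm SISO}(\rho_k(\tau)).$$

This is the rate available to a symbol once a share $\tau$ of the symbols is known.

### C. Comparison of Two Systems

**Proposition 1.**

(a) If $\beta_h\ge\beta_g$, there is a *crossing point* $c\in[0,\infty)$ such that $\omega_h^*\le\omega_g^*$ on $(0,c)$ and $\omega_h^*\ge\omega_g^*$ on $(c,\infty)$.

(b) For any finite set of regular systems, $\int_0^1\min_kf_k(\tau)\,d\tau=\int_0^\infty\min_k\omega_k^*(\rho)\,d\rho$.

*Proof:* See Appendix A.

For one system, (b) is the successive-decoding identity of [16]. For two systems, define the common area and the mismatch by

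$$A_{gh}=\int_0^\infty\min\{\omega_g^*,\omega_h^*\}\,d\rho,\qquad \Delta_{gh}=\min\{C_g,C_h\}-A_{gh}.$$

## III. Universal Rate of AMP

### A. Coded System Model and AMP

A uniform message $W$ is encoded into $L$ blocks $\mathbf x_1,\dots,\mathbf x_L$ of $N$ symbols. Each block is sent through (1) with its own independent matrix and noise. A sequence of codes has rate $R$ if $H(W)/(NL)\to R$ as $N\to\infty$, with $L$ fixed.

The sequence is *admissible* if it obeys the input constraint in every block. For a finite constellation, this means that the symbols lie in $\mathcal S$ and that their distribution, averaged over positions and messages, tends to $P_X$. For Gaussian signaling, we require only average power at most $1+o(1)$.

For $\boldsymbol\rho\in[0,\infty)^L$, let $\mathbf r(\boldsymbol\rho)=(\sqrt{\rho_l}\,\mathbf x_l+\mathbf z_l)_{l\le L}$, with independent standard complex Gaussian noise. Define

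$$\omega_l(\boldsymbol\rho)=\tfrac1N\,\mathrm{mmse}(\mathbf x_l\mid\mathbf r(\boldsymbol\rho)),\qquad I(\boldsymbol\rho)=\tfrac1N\,I(W;\mathbf r(\boldsymbol\rho)).$$

The receiver is that of [1], with one linear detector per block and one APP decoder for the whole codeword. We use the $L$-block form of its SE assumption.

**Assumption 1.** On system $k$, the decoder input at iteration $t$ is equivalent to $\mathbf r(\boldsymbol\rho^t)$, where

$$\boldsymbol\rho^0=\mathbf 0,\qquad \rho_l^{t+1}=\phi_k\big(\omega_l(\boldsymbol\rho^t)\big). \tag{3}$$

Each $\omega_l$ is continuous and nonincreasing in every coordinate. Hence $\boldsymbol\rho^t$ increases to a limit $\boldsymbol\rho^\infty$.

**Definition 2.** A code sequence is *AMP-decodable* on $k$ if $W$ can be recovered from $\mathbf r(\boldsymbol\rho^\infty)$ with error probability tending to zero. For a family $\mathcal F$ of systems, $R_L(\mathcal F)$ is the supremum of the rates of admissible sequences that are AMP-decodable on every member of $\mathcal F$.

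All results below concern the recursion (3). Assumption 1 serves only to interpret them. The upper bounds allow unlimited iterations, while our codes need a number of iterations that does not grow with $N$.

### B. Area Property and Upper Bound

The next proposition lets a decoding path be restarted from any point, including one reached on a different system.

**Proposition 2 (Area Along a Path).** Let an admissible sequence of rate $R$ be AMP-decodable on $k$. There is $\epsilon_N\to0$ such that every $\mathbf p\in[0,\infty)^L$ is the start of a continuous path $\mathbf q(s)$, $s\ge0$, whose coordinates are nondecreasing and tend to infinity, and along which

$$I(\mathbf q(s))-I(\mathbf p)\le\sum_{l=1}^L\int_{p_l}^{q_l(s)}\omega_k^*(\rho)\,d\rho+\epsilon_N. \tag{4}$$

Moreover, $I(\mathbf q(s))\ge LR-\epsilon_N$ for large $s$.

*Proof:* See Appendix B.

The function $I$ depends only on the code, so paths of different systems can be joined end to end. By Proposition 1(a), a high load gives the tighter bound at small $\rho$, and a low load gives the tighter bound at large $\rho$. Choosing the switching points well gives the following theorem, which does not need regularity.

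**Theorem 1 (Upper Bound).**

(a) For any two systems, $R_L(\{g,h\})\le\min\{C_g,C_h\}-\Delta_{gh}/L$.

(b) Let $1\le m\le L$. Suppose that $\mathcal F$ contains systems $0,\dots,m$ with $\beta_0\ge\dots\ge\beta_m$ and $C_0=\dots=C_m=C$. Then

$$R_L(\mathcal F)\le C-\frac mL\min_{1\le i\le m}\Delta_{i-1,i}.$$

*Proof:* See Appendix B.

### C. Layered Codes

Our constructions have finitely many *layers*. Layer $j$ has a share $a_{lj}\ge0$ of block $l$, where $\sum_ja_{lj}=1$. A symbol $x_l$ is formed from independent variables $u_{l0},u_{l1},\dots$ in one of two ways.

- *Time sharing:* $u_{l0}=j$ with probability $a_{lj}$, $u_{lj}\sim P_X$ for $j\geq1$, and $x_l=u_{l,u_{l0}}$.
- *Superposition* (Gaussian signaling only): $u_{l0}=0$, $u_{lj}\sim\mathcal{CN}(0,a_{lj})$, and $x_l=\sum_ju_{lj}$.

The message consists of finitely many independent *pieces*. A piece of *size* $\mu$ takes $\lceil e^{N\mu}\rceil$ values. Each layer *carries* a set of pieces, and several layers may carry the same piece. For each layer $j$ and each joint value of its pieces, we draw independent IID sequences $u_{1j}^N,\dots,u_{Lj}^N$. The sequences $u_{l0}^N$ are drawn once.

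Suppose that the layers in a set $\mathcal K$ are known, and let $\tau_l=\sum_{j\in\mathcal K}a_{lj}$. The symbol MMSE given $u_{l0}$ and $u_{l\mathcal K}$ is

$$\omega_l^{\mathcal K}(\rho)=(1-\tau_l)\,\omega_{\mathcal S}(\rho)\qquad\text{or}\qquad \omega_l^{\mathcal K}(\rho)=\frac{1-\tau_l}{1+\rho(1-\tau_l)},$$

for time sharing and superposition respectively. On a regular system $k$, the equation $\rho=\phi_k(\omega_l^{\mathcal K}(\rho))$ has a unique solution $\rho_l^{\mathcal K}$. The *budget* of layer $j\notin\mathcal K$ after $\mathcal K$ is

$$\sum_{l=1}^L I\big(u_{lj};\sqrt{\rho_l}\,x_l+z\mid u_{l0},u_{l\mathcal K}\big), \tag{5}$$

evaluated at $\rho_l=\rho_l^{\mathcal K}$. For time sharing it equals $\sum_la_{lj}f_k(\tau_l)$.

A *schedule* is a list of distinct layers that together carry all the pieces. A piece is *new* at the first layer in the list that carries it.

**Proposition 3.** Let $\mathcal F$ consist of regular systems, and fix the layers and pieces. Suppose that each system has a schedule in which, at every layer, the total size of the new pieces is at most the budget after the preceding layers. Then $LR_L(\mathcal F)$ is at least the total size of all pieces.

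*Proof:* See Appendix C.

Different systems may use different schedules. All three constructions below use this freedom.

### D. Exact Rate for Two Systems

**Theorem 2 (Two Systems).** For regular systems $g,h$ and every $L\ge1$,

$$R_L(\{g,h\})=\min\{C_g,C_h\}-\frac{\Delta_{gh}}L.$$

*Proof:* See Appendix D.

The construction applies the chaining idea of [10] to the layers of an LRMS. Theorem 1(a) shows that no other admissible code, spatially coupled or not, has a smaller loss.

### E. Rate for All Loads up to a Bound

Let $\mathcal F(C,B)=\{k:\beta_k\le B,\ C_k\ge C\}$.

**Theorem 3 (Gaussian Signaling).** For Gaussian signaling and all $C\ge1$, $B\ge1$ and $L\ge1$,

$$C-2-2\log C\ \le\ B^{1/L}\,R_L(\mathcal F(C,B))\ \le\ C+2+\frac{\log B}L. \tag{6}$$

*Proof:* See Appendix E.

Thus $R_L/C\to B^{-1/L}$ as $C\to\infty$. Letting $B\to\infty$ instead shows that, for fixed $L$, no positive rate is AMP-decodable on all systems of capacity at least $C$.

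The code sends each piece in several blocks, at power levels that form a geometric progression when measured in decibels. A heavily loaded receiver has a high signal-to-noise ratio and reads a piece from a weak copy. A lightly loaded receiver reads it from a strong copy.

The last theorem holds at any fixed rate and also covers finite constellations.

**Theorem 4 (Optimal Order of the Loss).** Let $B,C>0$. Suppose that for every $\beta\in[0,B]$ there is a regular system with load $\beta$ and capacity $C$. Then there are constants $0<\Delta\le\Lambda<\infty$, depending only on $P_X$, $B$ and $C$, such that

$$\frac\Delta L\le C-R_L(\mathcal F(C,B))\le\frac\Lambda L\qquad\text{for all }L\ge1.$$

*Proof:* See Appendix F.

The hypothesis always holds for Gaussian signaling. For a finite constellation it holds if $B<\beta_{\mathcal S}$ and $C<H(P_X)$. Indeed, $\omega_{\mathcal S}(\rho)\le1/(\beta_{\mathcal S}\rho)$, so at these loads $C_k$ increases continuously from $0$ to $\int_0^\infty\omega_{\mathcal S}=H(P_X)$ as $snr_k$ grows.

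## IV. Rate Comparisons

### A. Comparison with Diagonal Layering and Cascaded Decoding

In standard diagonal layering, each of $L-w+1$ layers takes a share $1/w$ from $w$ consecutive blocks and carries its own piece. Its budget is a left Riemann sum for $\int_0^1f_k$. In the setting of Theorem 4, the loss is therefore of order $w/L+1/w$, which is at best of order $L^{-1/2}$. The code of Theorem 4 removes the term $1/w$ for all loads at once, while keeping $w$ fixed.

If AMP is run first and decoding follows without feedback, the rate is $f_k(0)$ [1]. For Gaussian signaling at load $B>1$, this stays below $\log\frac B{B-1}$, however large $C$ is.

### B. Two Loads and an Interval of Loads

For Gaussian signaling, take two systems of capacity $C$ with loads $1$ and $B$. The case $L=1$ of Appendix E shows that their common area is $(1/B+o(1))C$. By Theorem 2, the attainable fraction of capacity tends to $1-(1-1/B)/L$. The table compares this limit with that of Theorem 3 for $B=4$.

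| $L$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Loads 1 and 4 only | 0.250 | 0.625 | 0.813 | 0.925 | 0.993 |
| All loads up to 4 | 0.250 | 0.500 | 0.707 | 0.871 | 0.986 |

In this limit, the intermediate loads cost nothing when $L=1$. They impose an additional loss for every $L\ge2$.

## V. Conclusion

In the SE model, the capacity optimality of AMP cannot be made universal across loads with a fixed number of channel uses. We found the loss exactly for two regular systems, to first order at high rate for Gaussian signaling, and up to constants for a bounded interval of regular systems. The best constant in Theorem 4 remains open, as does the effect of allowing unequal powers across blocks.

## Appendix A: Proof of Proposition 1

(a) If $\sigma_h^2\ge\sigma_g^2$, then $\omega_h^*\le\omega_g^*$ everywhere, and we take $c=snr_g$. If $\sigma_h^2<\sigma_g^2$ and the loads are equal, we take $c=0$.

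Otherwise the lines $1/\phi_g$ and $1/\phi_h$ meet at some $v_0>0$. Take $c=\phi_g(v_0)$, and consider the condition $\rho<\phi_k(v)$ in (2). For $\rho<c$, it holds for both systems when $v\le v_0$, and it is stricter for $h$ when $v>v_0$. For $\rho>c$, it fails for both when $v\ge v_0$, and it is stricter for $g$ when $v<v_0$.

(b) The left side is the integral of $\omega_{\mathcal S}(\rho)$ over the pairs $(\tau,\rho)$ with $\rho<\rho_k(\tau)$ for all $k$. By regularity, $\rho<\rho_k(\tau)$ is equivalent to $\rho<\phi_k((1-\tau)\omega_{\mathcal S}(\rho))$. Substitute $v=(1-\tau)\omega_{\mathcal S}(\rho)$ and use (2). ∎

## Appendix B: Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* The I-MMSE identity for block $l$, conditioned on the observations of the other blocks, gives $\partial I/\partial\rho_l=\omega_l$. Admissibility gives, uniformly in $\boldsymbol\rho$,

$$\omega_l(\boldsymbol\rho)\le\omega_{\mathcal S}(\rho_l)+o(1). \tag{7}$$

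For Gaussian signaling, (7) follows by using the linear estimator. For a finite constellation, use the symbol-wise estimator designed for $P_X$. Its squared error is bounded, and its risk is linear in the symbol distribution.

Let $\boldsymbol\gamma(s)$ be the polygonal path through $\boldsymbol\rho^0,\boldsymbol\rho^1,\dots$, continued from $\boldsymbol\rho^\infty$ in the direction $(1,\dots,1)$. Parametrize it by $\ell_1$ length, and put $q_l(s)=\max\{p_l,\gamma_l(s)\}$.

On the segment from $\boldsymbol\rho^t$ to $\boldsymbol\rho^{t+1}$ we have $\mathbf q\ge\boldsymbol\rho^t$. Wherever $q_l$ is increasing, it follows that

$$q_l=\gamma_l\le\rho_l^{t+1}=\phi_k(\omega_l(\boldsymbol\rho^t))\le\phi_k(\omega_l(\mathbf q)).$$

Together with (7), this gives $\omega_l(\mathbf q)\,dq_l\le(\omega_k^*(q_l)+o(1))\,dq_l$. These segments have total length at most $L\,snr_k$. Integrating $dI=\sum_l\omega_l\,dq_l$ proves (4) on them.

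On the rest of the path, $\mathbf q\ge\boldsymbol\rho^\infty$. Fano's inequality then places $I(\mathbf q)$ between $H(W)/N-o(1)$ and $H(W)/N$. This proves both claims, with errors independent of $\mathbf p$. ∎

*Proof of Theorem 1.* For $\beta_h\ge\beta_g$, put

$$D_{hg}(\rho)=\int_0^\rho(\omega_g^*-\omega_h^*).$$

By Proposition 1(a), this function rises from $0$ to $C_g-A_{gh}$ at the crossing point $c$, and then falls to $C_g-C_h$.

(a) Follow the path of $h$ from the origin to a point $\mathbf p$, and then follow the path of $g$ from $\mathbf p$. Proposition 2 gives

$$LR\le LC_g-\sum_lD_{hg}(p_l)+o(1).$$

First choose $\mathbf p$ with largest coordinate $c$. One term of the sum equals $C_g-A_{gh}$ and the others are nonnegative. Hence $LR\le A_{gh}+(L-1)C_g$.

Next choose $\mathbf p$ with smallest coordinate $c$. The other terms are now at least $C_g-C_h$, so $LR\le A_{gh}+(L-1)C_h$. The smaller of these two bounds is the claim.

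(b) Let $\Delta=\min_i\Delta_{i-1,i}$, and let $c_i$ be a crossing point of systems $i-1$ and $i$. The capacities are equal, so $D_{ji}\ge0$ for $j<i$. Also $D_{ji}=\sum_{a=j+1}^iD_{a-1,a}$, so $D_{ji}(c_a)\ge\Delta$ for $j<a\le i$. Since $D_{ji}$ is unimodal,

$$D_{ji}\ge\Delta\quad\text{on the smallest interval containing }c_{j+1},\dots,c_i. \tag{8}$$

Write $q_{(1)}\ge\dots\ge q_{(L)}$ for the ordered coordinates of the current point. While following system $j$, we maintain the invariant

$$q_{(a)}\le c_a\qquad\text{for all }j<a\le m.$$

It holds at the origin with $j=0$.

If $j<m$, follow the path of system $j$ until $q_{(i)}=c_i$ for some $i$ with $j<i\le m$. There is a first such time, because the coordinates are continuous and tend to infinity. The invariant still holds at that time, so

$$c_i=q_{(i)}\le q_{(a)}\le c_a\qquad\text{for }j<a\le i.$$

By (8), $\sum_lD_{ji}(q_l)\ge(i-j)\Delta$. Now switch to system $i$, which preserves the invariant. Once system $m$ is reached, follow its path to infinity.

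Add (4) over these at most $m+1$ paths. The integrals telescope to give

$$LR\le LC-\sum_{\text{switches }j\to i}\ \sum_lD_{ji}(q_l)+o(1)\le LC-m\Delta+o(1).\qquad∎$$

## Appendix C: Proof of Proposition 3

Multiply all sizes by $1-\epsilon$. We first select a deterministic sequence of codebooks with three properties. Expectations in them are over the message and the noise.

1. The sequence is admissible, and $\mathrm E\big|\|\mathbf x_l\|^2/N-1\big|\to0$ for every $l$.
2. For every $l$, $\mathcal K$ and rational $\rho\geq0$, the symbol-wise estimator $\mathrm E[x_l\mid\sqrt\rho\,x_l+z,u_{l0},u_{l\mathcal K}]$ has mean square error per symbol tending to $\omega_l^{\mathcal K}(\rho)$, when given the true pieces carried by $\mathcal K$.
3. Let $j\notin\mathcal K$, and let $\boldsymbol\rho$ be a rational vector at which (5) exceeds the total size of the pieces carried by $j$ but not by $\mathcal K$. Those pieces can be decoded, with vanishing error probability, from $\mathbf r(\boldsymbol\rho)$ and the pieces carried by $\mathcal K$.

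In the random ensemble, the transmitted sequences of the layers are independent and IID for every fixed message. The limits in 1 and 2 therefore hold in probability over the codebook, by the law of large numbers in $L^1$.

For 3, each wrong candidate indexes sequences of layer $j$ that are independent of everything transmitted. The usual random-coding bound applies, with the remaining layers treated as noise. There are countably many conditions in all, so a diagonal argument gives one sequence satisfying them.

Fix a system $k$ and its schedule. We show by induction that the pieces of each initial segment $\mathcal K$ can be decoded from $\mathbf r(\boldsymbol\rho^{t_0})$, for some $t_0$ independent of $N$. This is trivial for the empty segment.

Suppose that it holds for $\mathcal K$, and put $\underline\rho_l^t=\liminf_N\rho_l^t$ for $t\ge t_0$. Take a rational $\rho<\underline\rho_l^t$, or $\rho=0$. From $\mathbf r(\boldsymbol\rho^t)$, decode the pieces of $\mathcal K$ and degrade block $l$ to level $\rho$. Apply the estimator in 2 and project the result onto the ball of radius $\sqrt{2N}$.

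If decoding is correct and $\|\mathbf x_l\|^2\le2N$, the projection does not increase the error. Otherwise the squared error is at most $4N+2\|\mathbf x_l\|^2$, which contributes $o(N)$ by property 1. Thus $\limsup_N\omega_l(\boldsymbol\rho^t)\le\omega_l^{\mathcal K}(\rho)$. By continuity,

$$\underline\rho_l^{t+1}\ge\phi_k\big(\omega_l^{\mathcal K}(\underline\rho_l^t)\big).$$

The limit $\rho'$ of the nondecreasing sequence $\underline\rho_l^t$ satisfies $\rho'\ge\phi_k(\omega_l^{\mathcal K}(\rho'))$. Hence $\rho'\ge\rho_l^{\mathcal K}$. Any fixed vector strictly below $(\rho_l^{\mathcal K})_l$ is therefore exceeded after a fixed number of iterations, for all large $N$.

The new pieces of the next layer have total size either zero or strictly below its budget. Continuity of (5) and property 3 complete the induction. Finally, let $\epsilon\to0$. ∎

## Appendix D: Proof of Theorem 2

The upper bound is Theorem 1(a). For the lower bound, split each block into $J$ equal time-sharing layers, numbered $i=0,\dots,J-1$ and scheduled in that order. On system $k$, layer $i$ has budget $b_{ki}=f_k(i/J)/J$. Give it a private piece of size $\min\{b_{gi},b_{hi}\}$.

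For each $l<L$, take a further message $W_l$ of size

$$\min\Big\{\sum_i(b_{hi}-b_{gi})^+,\ \sum_i(b_{gi}-b_{hi})^+\Big\}.$$

Cut it into finitely many pieces and send it twice. One copy goes in block $l$, using at most $(b_{hi}-b_{gi})^+$ in layer $i$. The other goes in block $l+1$, using at most $(b_{gi}-b_{hi})^+$ in layer $i$.

System $h$ schedules the blocks in the order $1,\dots,L$. It knows $W_{l-1}$ when it reaches block $l$, so its budgets are met. System $g$ uses the reverse order and meets its budgets in the same way. By Proposition 1(b), the total size tends to $LA_{gh}+(L-1)\Delta_{gh}$ as $J\to\infty$. Proposition 3 gives the result. ∎

## Appendix E: Proof of Theorem 3

### A. Upper Bound

For $\beta_k\ge1$, we have $\omega_k^*(\rho)\ge\beta_k^{-1}\big(\frac1{1+\rho}-\sigma_k^2\big)$ on $(0,snr_k)$. Integration gives

$$\log(1+snr_k)\le\beta_kC_k+1. \tag{9}$$

For $i=0,\dots,L$, choose the system with load $\beta_i=B^{1-i/L}$ and capacity $C$. It exists because capacity increases continuously from zero with $snr$, and is unbounded by (9). Using (9) again,

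$$A_{i-1,i}\le\int_0^{1+snr_i}\min\Big\{1,\frac1{\beta_{i-1}\rho}\Big\}\,d\rho\le\frac{\beta_i}{\beta_{i-1}}\,C+\frac{2+\log\beta_{i-1}}{\beta_{i-1}}.$$

The last fraction decreases in $\beta_{i-1}\geq1$, and $\beta_{i-1}\ge B^{1/L}$. Hence

$$A_{i-1,i}\le B^{-1/L}\big(C+2+L^{-1}\log B\big).$$

Theorem 1(b) with $m=L$ gives $R_L\le\max_iA_{i-1,i}$, which proves the upper bound in (6).

### B. Lower Bound

We may assume $C-2-2\log C>0$. Put $C'=C-1-2\log C$ and fix $\delta>0$.

*Layers.* Give each block its own superposition layers $i=1,\dots,\lceil B/\delta\rceil$. Choose their powers so that the power remaining after the first $i$ layers is $e^{-i\delta C'}$. Put the final remainder in a layer that carries nothing. We say that layer $i$ *covers* the interval $((i-1)\delta,i\delta]$.

*Budgets.* Take $k\in\mathcal F(C,B)$ and put $b=\max\{1,\beta_k\}\in[1,B]$. Since $\omega_k^*(\rho)\le\min\{1,1/(b\rho)\}$, we have $\log snr_k\ge b(C-1)$.

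Consider layer $i\le\lceil b/\delta\rceil$ after layers $1,\dots,i-1$ of its block. The remaining power $P$ is at least $e^{-bC'}$, so $\sigma_k^2/P\le C^{-2}$. With $\theta=\rho P/(1+\rho P)$, the fixed-point equation reads

$$\sigma_k^2\rho+\beta_k\theta=1.$$

This forces $\theta\ge(1-1/C)/b$. Otherwise $\rho P<C$, so that $\sigma_k^2\rho<1/C$ and $\beta_k\theta<1-1/C$, a contradiction. The budget is therefore

$$-\log\big(1-\theta(1-e^{-\delta C'})\big)\ge\frac{\alpha\delta}b,\qquad \alpha\equiv\Big(1-\frac1C\Big)\frac{1-e^{-\delta C'}}\delta. \tag{10}$$

*Pieces.* Consider the positive geometric progressions $(d_1,\dots,d_{L+1})$. For each $l\le L$, they are parametrized by $(\xi,\zeta)=(d_l,1/d_{l+1})\in(0,\infty)^2$. The change of coordinates from $l$ to $l+1$ is

$$(\xi,\zeta)\mapsto(1/\zeta,\ \xi\zeta^2),$$

which has Jacobian one. Lebesgue measure in these coordinates thus defines the same measure $\nu$ for every $l$.

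Let $\Omega$ be the set of progressions with $d_1\le1$ and $d_{L+1}>B$. In the coordinates for $l=1$, we have $d_{L+1}=\xi(\xi\zeta)^{-L}$. Hence

$$\nu(\Omega)=\int_0^1B^{-1/L}\xi^{1/L-1}\,d\xi=LB^{-1/L}.$$

Partition $\Omega$ into finitely many cells according to which layer, if any, covers each of $d_1,\dots,d_L$. Each cell is a piece, of size $\alpha$ times its measure. In block $l$, it is carried by the layer covering $d_l$, if there is one.

*Schedule.* System $k$ takes the blocks in the order $L,L-1,\dots,1$. In each block it takes layers $1,\dots,\lceil b/\delta\rceil$. Every piece is reached, since $d_1\le1\le b$.

If a piece is new at layer $i$ of block $l$, then $d_{l+1}>b$ throughout its cell. For $l=L$ this follows from the definition of $\Omega$. For $l<L$, the piece would otherwise have appeared among the scheduled layers of block $l+1$. The new pieces therefore lie in the rectangle

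$$(i-1)\delta<d_l\le i\delta,\qquad 0<1/d_{l+1}<1/b,$$

which has measure $\delta/b$. By (10), every budget is met.

Proposition 3 gives $R_L\ge\alpha B^{-1/L}$. As $\delta\to0$, $\alpha$ tends to $(1-1/C)C'\ge C-2-2\log C$. ∎

## Appendix F: Proof of Theorem 4

### A. Systems of Equal Capacity

The zeros in Definition 1 lie in the compact interval $[1/(\sigma^2+b),1/\sigma^2]$. By the implicit function theorem, regularity persists under small changes of $(\beta,\sigma^2)$, and $\rho_k(\tau)$ is smooth in $(\beta,\sigma^2,\tau)$. It is nondecreasing in $\tau$ and has negative derivative in $\sigma^2$.

It follows that $C_k=\int_0^1f_k$ also has negative derivative in $\sigma^2$. The noise level $\sigma^2(\beta)$ giving capacity $C$ is therefore unique and smooth on $[0,B]$. Reducing the noise only increases the iterates (3), so it suffices to serve the systems $(\beta,\sigma^2(\beta))$. We index them by $\beta$.

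Differentiating the fixed-point equation shows that $-\partial_\beta f_\beta(\tau)$ has the sign of

$$\frac{d\sigma^2}{d\beta}+(1-\tau)\,\omega_{\mathcal S}(\rho_\beta(\tau)).$$

This expression is strictly decreasing in $\tau$. Since $\int_0^1\partial_\beta f_\beta\,d\tau=0$, the function $\partial_\beta f_\beta$ is first negative and then positive. Consequently,

$$E(\beta)\equiv-\int_0^{1/2}\partial_\beta f_\beta\,d\tau=\int_{1/2}^1\partial_\beta f_\beta\,d\tau>0.$$

By Proposition 1(b), the mismatch between loads $0$ and $B$ is

$$\Delta=\int_0^1(f_0-f_B)^+\,d\tau\ge\int_0^BE(\beta)\,d\beta>0.$$

Theorem 1(a) now gives $C-R_L\ge\Delta/L$.

### B. Construction

*Layers.* Use time sharing, and label the shares of each block by $\tau\in[0,1)$. Fix an integer $w$. In block $l$, give a share with $\tau<1/2$ the *row position* $l+2w\tau$. Give a share with $\tau\ge1/2$ the *column position* $l+2w(\tau-1/2)$.

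Let $1/\delta$ be a positive integer. For $s\in\delta\mathbb Z$, row $s$ is the layer formed by all shares with row position in $[s,s+\delta)$. Columns are defined likewise.

For $w\le s<L$, each row or column takes a share $\delta/(2w)$ from $w$ consecutive blocks. If every block is scheduled in increasing order of $\tau$, their budgets are $\delta F_\beta(s)$ and $\delta G_\beta(s)$, where

$$F_\beta(s)=\frac1{2w}\sum_{j=0}^{w-1}f_\beta\Big(\frac{\{s\}+j}{2w}\Big),\qquad G_\beta(s)=\frac1{2w}\sum_{j=0}^{w-1}f_\beta\Big(\frac12+\frac{\{s\}+j}{2w}\Big).$$

Here $\{s\}$ is the fractional part of $s$.

The functions $-\partial_\beta F_\beta$ and $\partial_\beta G_\beta$ have period one in $s$ and mean $E(\beta)$. They are Riemann sums that converge to $E(\beta)$ uniformly as $w\to\infty$. Fix $w$, independently of $L$, so that both are positive for all $\beta$ and $s$. Define

$$U_\beta(s)=\frac1{E(\beta)}\int_0^s(-\partial_\beta F_\beta),\qquad V_\beta(s)=\frac1{E(\beta)}\int_0^s\partial_\beta G_\beta.$$

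These are increasing bijections of $\mathbb R$ that fix the integers and commute with integer shifts. They are Lipschitz in each of $\beta$ and $s$, with a constant $\kappa$ independent of $L$ and $\delta$. Put

$$\lambda(\beta)=w+1+(2\kappa+1)(B-\beta),\qquad T_\beta(s,s')=U_\beta(s)-\lambda(\beta)-V_\beta(s').$$

The choice of $\lambda$ ensures that

$$T_{\beta'}(s,s')-T_\beta(s,s')\ge\beta'-\beta\qquad\text{for }\beta'\ge\beta. \tag{11}$$

We take $\Lambda=(w+\lambda(0))C$. We may assume $L>w+\lambda(0)$, since the claimed bound is otherwise trivial.

*Pieces.* For $w\le s<L$, give row $s$ a private piece of size $\delta F_B(s)$, and give column $s$ a private piece of size $\delta G_0(s)$.

For the shared pieces, equip the set

$$\Omega=\{(\beta,u):0\le\beta\le B,\ w+\lambda(\beta)\le u<L\}$$

with the measure $E(\beta)\,d\beta\,du$. Assign to $(\beta,u)$ the row position $s=U_\beta^{-1}(u)$ and the column position $s'=V_\beta^{-1}(u-\lambda(\beta))$. Both lie in $[w,L)$, and $T_\beta(s,s')=0$. The measure has density $-\partial_\beta F_\beta(s)$ in the coordinates $(\beta,s)$, and density $\partial_\beta G_\beta(s')$ in the coordinates $(\beta,s')$.

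The points falling in a given row and a given column form one piece. Its size is their measure, and it is carried by that row and that column. As $\delta\to0$, the total size of all pieces has limit at least

$$(L-w-\lambda(0))\Big[\int_0^{1/2}f_B+\int_{1/2}^1f_0+\int_0^BE\Big]=LC-\Lambda, \tag{12}$$

because $\int_0^BE=\int_0^{1/2}(f_0-f_B)$.

*Schedule.* The system with load $b$ takes row $s$ at time $U_b(s)-\lambda(b)$ and column $s'$ at time $V_b(s')$. Ties are broken arbitrarily, and layers that carry nothing are included.

If row $s$ and column $s'$ meet the same block, then $s<s'+w$. Since $|U_b-V_b|<1$ and $\lambda(b)\ge w+1$, the row comes first. Every block is therefore scheduled in increasing order of $\tau$.

Suppose that a shared piece in row $s_0$ and column $s_0'$ is new at its row. Then $T_b(s_0,s_0')\le0$, so each of its points satisfies $T_b(s,s')\le2\kappa\delta$. Since $T_\beta(s,s')=0$, (11) gives $\beta\ge b-2\kappa\delta$. The total size of the new pieces at row $s_0$ is thus at most

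$$\delta F_B(s_0)+\int_{s_0}^{s_0+\delta}\int_{(b-2\kappa\delta)^+}^B\big(-\partial_\beta F_\beta(s)\big)\,d\beta\,ds=\delta F_b(s_0)+O(\delta^2).$$

Here we used that no layer straddles an integer, so $F_\beta$ is smooth within each layer.

In the same way, a shared piece that is new at its column has $\beta\le b+2\kappa\delta$ at every point. The new pieces at column $s_0'$ therefore have total size at most $\delta G_b(s_0')+O(\delta^2)$.

The error terms are uniform, and $F$ and $G$ are bounded away from zero. After multiplying all sizes by $1-O(\delta)$, every budget is met for every $b\in[0,B]$. Proposition 3 and (12), with $\delta\to0$, give $R_L\ge C-\Lambda/L$. ∎
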